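\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathrsfs,bbm,array}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\osc}{\operatorname{osc}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{definition-notation}[theorem]{Definition-Notation}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
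\numberwithin{equation}{section}

\title[On reusing the training set for marginal feature attributions]{On reusing the training set for marginal feature attributions of tree-based models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Filom, Miroshnikov, Kotsiopoulos and Ravi Kannan showed that the marginal Shapley and Banzhaf values of an oblivious decision tree can be estimated from its leaf scores and leaf weights. The weights come from the training set, so one sample is used both to choose the model and to explain it. We determine how large that sample must be if the estimates are to be reliable for every training procedure. At depth $m$, the Banzhaf value has a sharp threshold at $(5/4)^m$ samples, exponentially fewer than the $2^m$ leaves. The error of the Shapley value instead decreases along an explicit curve, which reaches zero only at $2^m$ samples. Both statements are cases of one formula, valid for all semivalues and governed by the capacity of the Z-channel. For training sets of size $d\geq 2^m$, the two errors have exact orders $(4/3)^{m/2}/\sqrt d$ and $2^{m/2}/(m\sqrt d)$. We also prove a computable error bound for trained trees of any shape. It gives the sharp Banzhaf threshold for trees that test each feature at most $r$ times along a path; the base of this threshold increases from $5/4$ to $2$ with $r$. Finally, for oblivious trees with independent features and a random explicand, the base drops to $3^{3/4}/2$.
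\end{abstract}

\maketitle

\section{Introduction}
\subsection{Motivation and summary of results}
Marginal feature attributions explain a prediction $f(\bx)$ by applying a game value, such as that of Shapley \cite{Shapley} or Banzhaf \cite{Banzhaf}, to the \textit{marginal game} of the model. This game involves the distribution of the features $\bX=(X_1,\dots,X_n)$, and in practice it is replaced with an average over a dataset $\bD$:
\begin{equation}\label{games}
v(S)(\bx):=\E[f(\bx_S,\bX_{-S})],\qquad
\hat v(S)(\bx):=\frac{1}{|\bD|}\sum_{\bz\in\bD}f(\bx_S,\bz_{-S})\qquad(S\subseteq\{1,\dots,n\}).
\end{equation}
Filom, Miroshnikov, Kotsiopoulos and Ravi Kannan \cite{FMKK} observed that an \textit{oblivious} tree, the kind built by CatBoost, already stores everything needed to evaluate $\hat v$ when $\bD$ is the training set. Their algorithm \cite[Algorithm 3.12]{FMKK} therefore needs no separate background dataset. They also prove that its mean squared error is $O(1/|\bD|)$ \cite[Theorem 3.15]{FMKK}.

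That theorem concerns a model which is fixed before $\bD$ is drawn. In a trained tree, however, the splits and the leaf scores are functions of the very sample that supplies the leaf weights. This raises the following question.
\begin{quote}
\textit{How large must the training set be for the attributions computed from it to be accurate, no matter how the tree was fitted to it?}
\end{quote}

A tree of depth $m$ has up to $\mathcal L=2^m$ leaves, and estimating its leaf probabilities in total variation takes on the order of $\mathcal L$ samples. It would be reasonable to expect the same for its attributions. But the model in \eqref{games} is evaluated at hybrid points, which retain only some coordinates of each training point. To bias the attributions, the model must be able to tell hybrids of training points from hybrids of fresh points. Whether it can do so depends on how much information a hybrid retains, and this is decided by the game value and by the shape of the tree. We obtain the following results; see also Table \ref{summary}.

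\begin{itemize}
\setlength\itemsep{0.3em}
\item[$\blacktriangleright$] We bound the error for all trees of a given depth and all explicands at once (Theorem \ref{certificate}). In this bound the number of leaves is replaced with a discounted count, which can be read off from the splits of the trained tree.
\item[$\blacktriangleright$] For oblivious trees, we find the limiting worst-case error of every semivalue, including its constant (Theorem \ref{threshold}). The Banzhaf values become reliable at $(5/4)^m\approx\mathcal L^{0.322}$ samples, when almost all leaves are still empty. For the Shapley error to vanish, $\mathcal L^{1-o(1)}$ samples are necessary. No other estimator is uniformly accurate at a smaller exponent.
\item[$\blacktriangleright$] When $|\bD|\geq\mathcal L$, we find the worst-case Shapley and Banzhaf errors up to absolute constants (Theorem \ref{rates}).
\item[$\blacktriangleright$] The symmetry of the tree has a statistical benefit in addition to the computational one found in \cite{FMKK}. Repeating a feature does not raise the threshold for oblivious trees. For general trees it does, and we compute by how much (Theorem \ref{repeated}).
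\item[$\blacktriangleright$] If the features are independent and the error is averaged over the explicand, a smaller sharp threshold applies (Theorem \ref{average}).
\end{itemize}

\begin{table}[ht]
\small
\setlength\extrarowheight{3pt}
\begin{tabular}{|l|l|l|l|}
\hline
Game value & Trees of depth $m$ & Features; explicand & Critical size of $\bD$\\
\hline\hline
Banzhaf & oblivious & independent; random & $(3^{3/4}/2)^m\approx\mathcal L^{0.189}$\\
\hline
Banzhaf & oblivious & arbitrary; arbitrary & $(5/4)^m\approx\mathcal L^{0.322}$\\
\hline
Banzhaf & $\leq r$ tests per feature on a path & arbitrary; arbitrary & $\rho_r^m$\\
\hline
Shapley & oblivious & arbitrary; arbitrary & $\rho(1-\epsilon/2)^m$\\
\hline
any semivalue & unrestricted & arbitrary; arbitrary & $2^m=\mathcal L$\\
\hline
\end{tabular}
\medskip
\caption{The size of the training set, up to a factor $e^{o(m)}$, at which the worst-case error falls below a fixed $\epsilon\in(0,1)$. Leaf scores lie in $[0,1]$. Here $\rho(t)=1+t(1-t)^{(1-t)/t}$, and $\rho_r\in(1,2)$ solves $\rho_r^{r-1}(\rho_r-1)=2^{r-3}$.}
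\label{summary}
\end{table}

The upper bounds apply to every training procedure. The lower bounds show that they cannot be improved without assumptions on the procedure; we do not claim that any particular boosting library attains them.

\subsection{Outline}
Section \ref{sec:prelim} fixes the notation and reviews earlier work. Section \ref{sec:main} begins with an example of the bias and then states the theorems. The results from probability that we use are stated in Appendix \ref{app:prob}, and the proofs are in Appendix \ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Basic conventions and notation}
\begin{itemize}
\item The features are indexed by $N=\{1,\dots,n\}$ and have an arbitrary joint distribution $P$ on $\R^n$. The training set $\bD$, with its responses omitted, consists of $d$ independent draws from $P$. Its empirical measure is $\hat P$. We write $P\psi$ for $\int\psi\,\mathrm dP$.
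\item A split compares one feature with a threshold, sending $x_j\leq\theta$ to the left and $x_j>\theta$ to the right. Thresholds are rational, which keeps the suprema below measurable.
\item For a tree $T$, the non-empty leaf regions form a partition $\mathscr P(T)$ of $\R^n$ into boxes $R=\prod_jR_j$. The tree computes $g_T=\sum_Rc_R\one_R$, and $\osc(T):=\max_Rc_R-\min_Rc_R$.
\item An oblivious tree of depth $m$ applies the same $m$ splits, not necessarily distinct, to every input. It assigns a score to each of the $2^m$ binary codes of outcomes. The class of such trees with scores in $[0,1]$ is denoted by $\mathcal O_m$.
\item The class $\mathcal C_{m,r}$ consists of all trees of depth at most $m$, with scores in $[0,1]$, in which no path from the root to a leaf tests a feature more than $r$ times.
\item Logarithms are natural, $0^0=1$, and $H(t):=-t\log t-(1-t)\log(1-t)$.
\end{itemize}

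\subsection{A review of related work}
The sampling error of marginal attributions has been studied for a fixed model. Besides \cite[Theorem 3.15]{FMKK}, see \cite{Laberge} for asymptotic normality and \cite{Liu} for consistency. Recent algorithms make very large background datasets affordable for general trees \cite{Zern,Liu,Woodelf,WoodelfHD}, so using the whole training set is an option beyond CatBoost as well. Other work concerns the effect of noisy leaf scores on attributions \cite{Loecher,Zhu}. That is a different source of error: our target is the true marginal attribution of the trained model, whether or not the model is a good one. We know of no earlier work that determines the sample size needed for this target when the model depends on the background data.

Our methods come from the theory of \textit{soft covering}, or \textit{channel resolvability}, due to Wyner \cite{Wyner} and Han and Verd\'u \cite{HV}. It asks how many inputs are needed to imitate the output distribution of a noisy channel, and the worst-case answer is given by the capacity. Bounds in terms of R\'enyi information of order between $1$ and $2$, and their sharpness, are developed in \cite{Cuff,YC,Yassaee}. The quantity of order $2$ also occurs in a generalization bound for local explanations by Li et al.\ \cite{Li}.

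For one fixed tree on binary features and one fixed explicand, the hybrids form a Z-channel, whose capacity is classical \cite{Golomb}. Once this is noticed, the number $5/4$ for that special case follows from soft covering theory. The theorems below also have to deal with splits chosen from the data, with mixtures of channels, with trees that reread their features, and with one model that is explained at many explicands. For the last of these we combine truncation with matrix concentration, an idea of Ahlswede and Winter \cite{AW}.

\subsection{Game values as averages over hybrid points}
To a probability measure $\mu$ on $[0,1]$ one associates the \textit{semivalue} \cite{DNW}
\begin{equation}\label{semivalue}
h_i^\mu[v]:=\int_{[0,1]}\sum_{S\subseteq N\setminus\{i\}}(1-t)^{|S|}\,t^{\,n-1-|S|}\big(v(S\cup\{i\})-v(S)\big)\,\mathrm d\mu(t).
\end{equation}
By Hausdorff's moment theorem, these are exactly the game values classified in \cite[Theorem 2.4]{FMKK} whose weights are non-negative and sum to one. The point mass $\delta_{1/2}$ gives the Banzhaf value, and Lebesgue measure gives the Shapley value \cite{Owen}.

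Fix an explicand $\bx$, a feature $i$, a point $\bz\in\R^n$ and $t\in[0,1]$. We define two random \textit{hybrids} $\bY^+$ and $\bY^-$. For each $j\neq i$ independently, their common $j^{\rm th}$ coordinate is $z_j$ with probability $t$ and $x_j$ otherwise. Their $i^{\rm th}$ coordinates are $Y_i^+=x_i$ and $Y_i^-=z_i$. For a tree $T$, put
\begin{equation}\label{psi}
\psi_t(\bz):=\E\big[g_T(\bY^+)-g_T(\bY^-)\big],\qquad \psi:=\int\psi_t\,\mathrm d\mu(t).
\end{equation}
Comparing with \eqref{games} and \eqref{semivalue} for $f=g_T$, we see that $h_i^\mu[v](\bx)=P\psi$ and $h_i^\mu[\hat v](\bx)=\hat P\psi$. The error we study is therefore
\begin{equation}\label{Delta}
\Delta_i^\mu(\bx;T):=h_i^\mu[\hat v](\bx)-h_i^\mu[v](\bx)=(\hat P-P)\psi .
\end{equation}
We write $\Delta_i^t$ when $\mu=\delta_t$. Since $|\psi|\leq\osc(T)$, the error is at most $2\osc(T)$ in absolute value. If $T$ is independent of $\bD$, the error has mean zero and root mean square at most $\osc(T)/\sqrt d$, at any depth.

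\section{Main results}\label{sec:main}
\subsection{Leaf weights can give biased Shapley values}
The Shapley values of a game sum to $v(N)-v(\varnothing)$. Hence, for the Shapley value,
\begin{equation}\label{efficiency}
\sum_{i\in N}\Delta_i^\mu(\bx;T)=-(\hat P-P)g_T\qquad\text{for every }\bx,
\end{equation}
and only the features appearing in $T$ contribute to the sum. Any gap between the average predictions on training data and on new data must therefore show up in the attributions.

\begin{example}\label{bias}
Let $\bX$ be uniform on $\{0,1\}^m$, let the response be $X_1$, and let $d=2^m$. Take the oblivious tree which tests every feature. Give each leaf the mean response of its training points, and give empty leaves the score $0$. Then $g_T(\by)=y_1\one_{\by\in\bD}$, so
$$\E\big[(\hat P-P)g_T\big]=\tfrac12(1-1/d)^d\geq\tfrac18 .$$
By \eqref{efficiency}, at every explicand some Shapley value has a bias of magnitude at least $1/(8\log_2d)$. The rate $d^{-1/2}$ thus fails for an ordinary least squares fit. Theorem \ref{rates} will show that no oblivious tree of this depth does worse, up to a constant factor. It will also show that the Banzhaf values of the same tree have expected error $O(d^{-0.29})$.
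\end{example}

\subsection{An error bound in terms of internal model parameters}\label{subsec:certificate}
A hybrid is unlikely to reach a leaf which disagrees with the explicand in many features. The following polynomial discounts such leaves.

\begin{definition-notation}\label{mismatch}
Let $T$ be a tree, $\bx\in\R^n$ and $i\in N$.
\begin{itemize}
\item For $R\in\mathscr P(T)$, let $k(R):=|\{j\neq i\mid x_j\notin R_j\}|$. The \textit{mismatch polynomial} of $T$ is
$$M_T(\kappa)=M_T(\kappa;\bx,i):=\sum_{R\in\mathscr P(T)}\kappa^{k(R)}\qquad(0\leq\kappa\leq1).$$
\item For $t\in(0,1]$ and $\lambda\in(1,2]$, let
$$\kappa_\lambda(t):=\Big(\frac{t^\lambda}{1-(1-t)^\lambda}\Big)^{1/(\lambda-1)},\qquad
\kappa_1(t):=e^{-H(t)/t}=t(1-t)^{(1-t)/t}.$$
At $t=0$ these are defined to be $0$.
\end{itemize}
\end{definition-notation}

One has $\kappa_\lambda(t)\leq t$, because $1-(1-t)^\lambda\geq t$. L'H\^opital's rule gives $\kappa_\lambda(t)\to\kappa_1(t)$ as $\lambda\downarrow1$. For the Banzhaf value the relevant numbers are $\kappa_2(1/2)=1/3$ and $\kappa_1(1/2)=1/4$.

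\begin{theorem}\label{certificate}
Let $m\geq1$ and $\delta\in(0,1)$, and set $\Lambda:=4(m+1)\big(2m\log(12nd)+\log(8/\delta)\big)$. For every $P$, with probability at least $1-\delta$ the inequality
\begin{equation}\label{main bound}
|\Delta_i^t(\bx;T)|\leq2\osc(T)\cdot\Big(\frac{\Lambda\cdot M_T(\kappa_\lambda(t);\bx,i)}{d}\Big)^{1-1/\lambda}
\end{equation}
holds simultaneously for all trees $T$ of depth at most $m$ and all $\bx\in\R^n$, $i\in N$, $t\in[0,1]$ and $\lambda\in(1,2]$.
\end{theorem}

The proof is in Appendix \ref{app:certificate}. Because the bound holds for all trees at once, it applies to the trained one, and evaluating it requires only that tree. Integration in $t$ gives a bound for any semivalue. By linearity, the bounds for the trees of an ensemble may be added, with no further loss of probability.

The next lemma, proved in the same appendix, estimates the polynomial for our classes of trees.

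\begin{lemma}\label{polynomial}
Let $\kappa\in(0,1]$.
\begin{enumerate}
\item If $T\in\mathcal O_m$ uses $s_j$ distinct thresholds for feature $j$, then
$$M_T(\kappa)=(1+s_i)\prod_{j\neq i}(1+s_j\kappa)\leq(1+\kappa)^m/\kappa.$$
\item If $T\in\mathcal C_{m,r}$, then $M_T(\kappa)\leq\varrho^m/\kappa$, where $\varrho\in(1,2]$ solves $(\varrho-1)(\varrho/2)^{r-1}=\kappa$.
\end{enumerate}
\end{lemma}

\subsection{Sharp thresholds for oblivious trees}\label{subsec:threshold}
We now ask when a training set is large enough for every tree that might be fitted to it.

\begin{definition}\label{worst}
The \textit{worst-case error} of $h^\mu$ over a class $\mathcal C$ of trees is
$$\Err(\mu,\mathcal C):=\sup_P\ \E\Big[\sup_{T\in\mathcal C,\ \bx\in\R^n,\ i\in N}|\Delta_i^\mu(\bx;T)|\Big].$$
It depends on $n$ and $d$ as well. We say that the training set \textit{grows at rate} $b\in(1,\infty)$ if $n$ and $d$ vary with $m\to\infty$ in such a way that
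$$d^{1/m}\to b,\qquad n\geq m,\qquad\log\log n=o(m).$$
\end{definition}

For scores in $[0,1]$ the worst-case error lies in $[0,2]$. It is unchanged if one allows averages of trees from $\mathcal C$, as in a random forest. Define
\begin{equation}\label{rho}
\rho(t):=1+\kappa_1(t)=1+t(1-t)^{(1-t)/t}.
\end{equation}
As $H(t)/t$ is strictly decreasing, $\rho$ is an increasing homeomorphism from $[0,1]$ to $[1,2]$. Its logarithm is the capacity of the Z-channel, which always preserves the symbol $0$ and preserves the symbol $1$ with probability $t$.

\begin{theorem}\label{threshold}
Fix $\mu$, and suppose that the training set grows at rate $b$.
\begin{enumerate}
\item One has
\begin{equation}\label{limit}
2\mu\{t\mid\rho(t)>b\}\leq\liminf_{m\to\infty}\Err(\mu,\mathcal O_m)\leq\limsup_{m\to\infty}\Err(\mu,\mathcal O_m)\leq2\mu\{t\mid\rho(t)\geq b\}.
\end{equation}
In particular, the worst-case Banzhaf error tends to $2$ if $b<5/4$ and to $0$ if $b>5/4$. The worst-case Shapley error tends to $2(1-\rho^{-1}(b))$ if $b<2$ and to $0$ if $b\geq2$.
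\item If $h_i^\mu[\hat v](\bx)$ is replaced with any measurable function of $(\bD,T,\bx,i)$, the lower limit of the worst-case error is still at least $\mu\{t\mid\rho(t)>b\}$.
\end{enumerate}
Both statements also hold for $\mathcal C_{m,1}$ in place of $\mathcal O_m$.
\end{theorem}

See Appendix \ref{app:threshold} for the proof. In terms of depth, $d$ training points suffice asymptotically for Banzhaf values up to $m\approx3.1\log_2d$. This is about three times the depth at which leaves begin to outnumber training points. The Shapley value behaves differently because its measure $\mu$ has mass near $t=1$, where hybrids retain almost all of the training point.

\begin{remark}
A tree in $\mathcal C_{m,1}$ chooses its next feature after seeing the earlier outcomes. That this does not change the threshold is an analog of Shannon's theorem that feedback does not increase capacity \cite{Shannon}.
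\end{remark}

\begin{remark}
Grouping features can make matters worse. For the partition $\{\{1\},N\setminus\{1\}\}$, the Owen value of the first feature is $h_1^\mu$ with $\mu=\frac12(\delta_0+\delta_1)$. Our lower bound uses only $i=1$. The worst-case error of this Owen value is therefore at least $1-o(1)$ for every $b<2$.
\end{remark}

\subsection{Exact rates for large training sets}\label{subsec:rates}
Suppose next that there are at least as many training points as leaves. The error then decays like $d^{-1/2}$, up to a logarithmic term, with a prefactor that depends on the game value.

\begin{theorem}\label{rates}
Let $\Gamma_m:=2^{m/2}/m$ for the Shapley value and $\Gamma_m:=(4/3)^{m/2}$ for the Banzhaf value. There are absolute constants $c,C>0$ such that, for either value and all $n\geq m\geq2$ and $d\geq2^m$,
$$c\,\frac{\Gamma_m}{\sqrt d}\leq\Err(\mu,\mathcal O_m)\leq C\,\frac{\Gamma_m+\sqrt{m\log(nd)}}{\sqrt d}.$$
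\end{theorem}

The proof is in Appendix \ref{app:rates}. The two bounds match whenever $\log(nd)\leq\Gamma_m^2/m$, which allows $nd$ to be doubly exponential in $m$. The term $\Gamma_m$ comes from fitting the scores, and the term $\sqrt{m\log(nd)}$ from choosing the splits and the explicand.

\begin{remark}
Extrapolating the Banzhaf rate to small samples would suggest a threshold of $(4/3)^m$. That is too large: the rate corresponds to $\lambda=2$ in \eqref{main bound}, whereas near the true threshold one must take $\lambda$ close to $1$. For $m=40$, the numbers $(5/4)^m$, $(4/3)^m$ and $2^m$ are about $7.5\cdot10^3$, $10^5$ and $10^{12}$. Such depths are relevant beyond tree models, since every function of $m$ binary features is an oblivious tree of depth $m$.
\end{remark}

\subsection{Repeated features: Implications for non-oblivious trees}\label{subsec:repeated}
An oblivious tree that tests a feature $r$ times cuts its range into at most $r+1$ intervals. A general tree can cut it into $2^r$ intervals. A hybrid that retains the feature retains all of this information.

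\begin{example}\label{unrestricted}
Let $X_1$ be uniform on $\{1,\dots,2^m\}$. Binary search computes the indicator of the set of values of $X_1$ seen in $\bD$ with a tree $T$ of depth $m$. Since $T$ uses only one feature, every semivalue satisfies $|\Delta_1^\mu|=|(\hat P-P)g_T|\geq1-d/2^m$. Conversely, $M_T\leq2^m$ in Theorem \ref{certificate}. So for unrestricted trees the critical rate is $b=2$, for every $\mu$.
\end{example}

The classes $\mathcal C_{m,r}$ interpolate between this example and Theorem \ref{threshold}.

\begin{theorem}\label{repeated}
Fix $r\geq1$, and let $\rho_r\in(1,2)$ be the solution of
$$\rho_r^{\,r-1}(\rho_r-1)=2^{r-3}.$$
If the training set grows at rate $b$, then the worst-case Banzhaf error $\Err(\delta_{1/2},\mathcal C_{m,r})$ tends to $2$ for $b<\rho_r$ and to $0$ for $b>\rho_r$.
\end{theorem}

The proof is in Appendix \ref{app:threshold}. The first values are $\rho_1=5/4$, $\rho_2=(1+\sqrt3)/2\approx1.366$ and $\rho_3\approx1.466$, and $\rho_r$ increases to $2$.

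\subsection{Independent features and random explicands}\label{subsec:average}
The trees in the lower bound of Theorem \ref{threshold} are designed for one explicand, which lies far from the data. It is harder for a single tree to cause errors at most of the explicands drawn from $P$. For independent features we can say exactly how much harder. Define
$$\overline{\Err}(\mu,\mathcal O_m):=\sup_{P\text{ a product measure}}\E\Big[\sup_{T\in\mathcal O_m,\ i\in N}\int|\Delta_i^\mu(\bx;T)|\,\mathrm dP(\bx)\Big]$$
and
$$\bar\rho(t):=\sqrt{(1+t)^{1+t}(1-t)^{1-t}}.$$
The function $\bar\rho$ is again an increasing homeomorphism from $[0,1]$ to $[1,2]$. Its logarithm is the capacity of the binary symmetric channel with crossover probability $(1-t)/2$.

\begin{theorem}\label{average}
Fix $\mu$. If the training set grows at rate $b$, then
$$\mu\{t\mid\bar\rho(t)>b\}\leq\liminf_{m\to\infty}\overline{\Err}(\mu,\mathcal O_m)\leq\limsup_{m\to\infty}\overline{\Err}(\mu,\mathcal O_m)\leq2\mu\{t\mid\bar\rho(t)\geq b\}.$$
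In particular, the critical rate for the Banzhaf value is $\bar\rho(1/2)=3^{3/4}/2\approx1.140$. The Shapley error tends to zero if and only if $b\geq2$.
\end{theorem}

The proof is in Appendix \ref{app:average}. The theorem locates the critical rate exactly, but below that rate it determines the error only to within a factor of two.

\appendix
\section{Background from probability}\label{app:prob}
Apart from the inequalities of Chebyshev, Chernoff and Hoeffding, we use the following facts.
\begin{enumerate}
\setlength\itemsep{0.3em}
\item[(F1)] \textit{Relative deviations} (Vapnik and Chervonenkis; see \cite[Theorem 5.1]{BBL}). Suppose a class of sets has at most $J$ traces on any $2d$ points. With probability at least $1-\delta$, every set $A$ in the class satisfies
$$|\hat P(A)-P(A)|\leq2\sqrt{\frac{\log J+\log(8/\delta)}{d}}\cdot\sqrt{\max\{\hat P(A),P(A)\}}.$$
\item[(F2)] \textit{Symmetrization and maxima} \cite[Chapters 2, 6 and 11]{BLM}. Let $\bz^1,\dots,\bz^d$ be the points of $\bD$ and let $\sigma_1,\dots,\sigma_d$ be independent uniform signs. For a class of uniformly bounded functions,
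$$\E\sup_\psi|(\hat P-P)\psi|\leq2\,\E\sup_\psi\Big|\frac1d\sum_s\sigma_s\psi(\bz^s)\Big|.$$
If $\Phi_1,\dots,\Phi_J$ are functions of the signs, and each changes by at most $2/d$ when one sign is flipped, then $\E\max_j\Phi_j\leq\max_j\E\Phi_j+\sqrt{2\log(J)/d}$.
\item[(F3)] \textit{The matrix Bernstein inequality} \cite[Theorem 1.6]{Tropp}. If $\mathsf Z_1,\dots,\mathsf Z_d$ are independent $p\times p$ matrices with mean zero and operator norm at most $L$, then
$$\Prob\Big(\Big\|\frac1d\sum_s\mathsf Z_s\Big\|\geq\epsilon\Big)\leq2p\exp\Big(-\frac{d\epsilon^2}{2L^2+2L\epsilon/3}\Big).$$
\item[(F4)] \textit{The Dvoretzky--Kiefer--Wolfowitz inequality} \cite{Massart}. The distribution function $F_j$ of $X_j$ and its empirical version satisfy $\Prob(\|\hat F_j-F_j\|_\infty>\epsilon)\leq2e^{-2d\epsilon^2}$.
\end{enumerate}

\section{Technical proofs}\label{app:proofs}
\subsection{Proofs for Section \ref{subsec:certificate}}\label{app:certificate}
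Fix $T$, $\bx$ and $i$, and let $W_t^\pm(R\mid\bz):=\Prob(\bY^\pm\in R)$. Then
\begin{equation}\label{psi expansion}
\psi_t(\bz)=\sum_{R\in\mathscr P(T)}(c_R-\bar c)\big(W_t^+(R\mid\bz)-W_t^-(R\mid\bz)\big)
\end{equation}
for any constant $\bar c$, because $\sum_RW_t^\pm(R\mid\bz)=1$. The coordinates of a hybrid are independent, so
\begin{equation}\label{W}
W_t^\pm(R\mid\bz)=\chi^\pm(R,\bz)\,t^{k(R)}(1-t)^{a(R,\bz)},\qquad a(R,\bz):=|\{j\neq i\mid z_j\notin R_j\}|.
\end{equation}
Here $\chi^+(R,\bz)$ is the indicator that $x_i\in R_i$ and that $R_j$ contains $x_j$ or $z_j$ for every $j\neq i$. The indicator $\chi^-$ is defined in the same way with $z_i$ in place of $x_i$. Neither depends on $t$.

\begin{lemma}\label{Holder}
For every finite measure $\nu$ on $\R^n$, all $t\in[0,1]$ and $\lambda\in(1,2]$, and either sign,
$$\sum_{R\in\mathscr P(T)}\Big(\int W_t^\pm(R\mid\bz)^\lambda\,\mathrm d\nu(\bz)\Big)^{1/\lambda}\leq\nu(\R^n)^{1/\lambda}\,M_T(\kappa_\lambda(t))^{1-1/\lambda}.$$
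\end{lemma}
\begin{proof}
Put $\kappa:=\kappa_\lambda(t)$ and $t':=1-(1-t)^\lambda$, so that $t^\lambda=\kappa^{\lambda-1}t'$. By \eqref{W},
$$W_t^\pm(R\mid\bz)^\lambda=\kappa^{(\lambda-1)k(R)}\,W_{t'}^\pm(R\mid\bz).$$
The sum in question thus equals $\sum_R(\kappa^{k(R)})^{1-1/\lambda}\big(\int W_{t'}^\pm(R\mid\bz)\,\mathrm d\nu\big)^{1/\lambda}$. Apply H\"older's inequality and use $\sum_RW_{t'}^\pm(R\mid\bz)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{certificate}]
Consider the class of all sets
$$A_a=\{\bz\mid\chi^\pm(R,\bz)=1,\ a(R,\bz)=a\},$$
where $R$ is an intersection of at most $m$ coordinate half-spaces, $0\leq a\leq m$, and $\bx$, $i$ and the sign are arbitrary. We count its traces on $2d$ given points. By adding half-spaces that contain $\bx$ and all the points, we may assume that there are exactly $m$ half-spaces. For each of them, record its feature, its direction, the position of its threshold among the points, and whether it contains $\bx$. These data, together with $i$, $a$ and the sign, determine the trace. The number of traces is therefore at most
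$$(4n(2d+1))^m\cdot2n(m+1)\leq(12nd)^{2m}.$$

Let $\nu:=\hat P+P$ and $\beta^2:=\Lambda/((m+1)d)$. By (F1), with probability at least $1-\delta$ every set of the class satisfies $|(\hat P-P)(A_a)|\leq\beta\,\nu(A_a)^{1/2}$. We work on this event. Put $\gamma:=1-1/\lambda\in(0,\frac12]$. A weighted geometric mean with the trivial bound $\nu(A_a)$ gives
$$|(\hat P-P)(A_a)|\leq\beta^{2\gamma}\,\nu(A_a)^{1/\lambda}.$$
By \eqref{W}, $W_t^\pm(R\mid\cdot)=\sum_{a=0}^mw_a\one_{A_a}$, where $w_a=t^{k(R)}(1-t)^a$ and the sets $A_a$ are disjoint. H\"older's inequality now yields
$$\big|(\hat P-P)W_t^\pm(R\mid\cdot)\big|\leq\beta^{2\gamma}\sum_aw_a\,\nu(A_a)^{1/\lambda}
\leq\Big(\frac\Lambda d\Big)^\gamma\Big(\int W_t^\pm(R\mid\bz)^\lambda\,\mathrm d\nu\Big)^{1/\lambda}.$$
Choose $\bar c$ in \eqref{psi expansion} with $|c_R-\bar c|\leq\osc(T)/2$ for all $R$. Sum the last bound over $R$ and over the two signs. Lemma \ref{Holder}, with $\nu(\R^n)=2$, gives \eqref{main bound}.
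\end{proof}

\begin{proof}[Proof of Lemma \ref{polynomial}]
The regions of an oblivious tree form a grid with $s_j+1$ intervals along axis $j$, exactly one of which contains $x_j$. This gives the product formula. The inequality follows from $\kappa(1+s_i)\leq1+s_i\kappa$, from $1+s_j\kappa\leq(1+\kappa)^{s_j}$, and from $\sum_js_j\leq m$.

For the second part, descend the tree at random as follows. Suppose the current node tests feature $j$. If the path so far has agreed with $\bx$ at all tests of feature $j$, go in the direction of $\bx$ with probability $1/\varrho$ and in the other direction with probability $(\varrho-1)/\varrho$. Otherwise toss a fair coin.

The probability of each step is $1/\varrho$ times one of the factors $1$, $\varrho-1$ and $\varrho/2$. Consider the path to a leaf with region $R$. If $x_j\in R_j$, all the tests of feature $j$ have factor $1$. If $x_j\notin R_j$, one test has factor $\varrho-1$, at most $r-1$ have factor $\varrho/2\leq1$, and the rest have factor $1$. Their product is at least $\kappa$. At most $k(R)+1$ features are of this second kind, so the leaf is reached with probability at least $\varrho^{-m}\kappa^{k(R)+1}$. These probabilities sum to at most one.
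\end{proof}

\subsection{Proofs for Sections \ref{subsec:threshold} and \ref{subsec:repeated}}\label{app:threshold}
We begin with the construction behind the lower bounds. Let $q\geq1$ and $0\leq k_0\leq k_1\leq w\leq l<n$ be integers. For $\by\in\R^n$ write $\by':=(y_2,\dots,y_{l+1})$. To a set $A\subseteq\{0,\dots,q\}^l$ associate the function
\begin{equation}\label{fA}
f_A(\by):=\begin{cases}\one_A(\by')&\text{if }y_1=0,\\1-\one_A(\by')&\text{if }y_1=1.\end{cases}
\end{equation}
Only its values at these integer points will matter. We explain feature $i=1$ at $\bx=\mathbf0$. When $z_1=1$, definition \eqref{psi} becomes
\begin{equation}\label{psiA}
\psi(\bz)=2\,\Prob(\bY'\in A)-1,
\end{equation}
where $\bY'$ is obtained by drawing $t$ from $\mu$ and then setting each entry of $\bz'$ to zero with probability $1-t$.

Let $V_k$ be the set of vectors in $\{0,\dots,q\}^l$ with exactly $k$ non-zero entries. Let $P_0$ be the distribution under which $X_1=1$, $\bX'$ is uniform on $V_w$, and all other features vanish. For $\bz$ in the support of $P_0$, the number $K$ of non-zero entries of $\bY'$ is a $\mu$-mixture of the distributions $\operatorname{Bin}(w,t)$. Set
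$$p_*:=\Prob(k_0\leq K\leq k_1),\qquad\zeta:=q^{-k_0}\binom w{k_0}\Big/\binom l{k_0}.$$

\begin{lemma}\label{construction}
Let $U$ be a subset of the support of $P_0$. Let $A$ consist of the vectors in $V_{k_0}\cup\dots\cup V_{k_1}$ that can be obtained from some $\bz'$, $\bz\in U$, by setting entries to zero. For the function $f_A$,
$$\psi(\bz)=2p_*-1\quad(\bz\in U),\qquad P_0\psi\leq2|U|\zeta-1.$$
In particular, if $P=P_0$ and $U$ is the set of training points, then $\Delta_1^\mu(\mathbf0)\geq2(p_*-d\zeta)$.
\end{lemma}
\begin{proof}
For $\bz\in U$, the hybrid $\bY'$ lies in $A$ exactly when $k_0\leq K\leq k_1$. Now draw $\bz$ from $P_0$. Given $K=k$, the hybrid is uniform on $V_k$ by symmetry. For $k_0\leq k\leq k_1$, it therefore lies in $A$ with conditional probability at most $|U|\binom wk\big/\big(q^k\binom lk\big)$. Since $w\leq l$, this expression is non-increasing in $k$, and so it is at most $|U|\zeta$. Both claims follow from \eqref{psiA}.
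\end{proof}

We shall also use the identity
\begin{equation}\label{entropy}
H(u)+u\log(\varrho-1)=\log\varrho\qquad\text{for }\varrho>1\text{ and }u=1-1/\varrho,
\end{equation}
and the estimate $\log\binom lk=lH(k/l)+O(\log l)$.

\begin{proof}[Proof of Theorem \ref{threshold}]
Let $\mathcal C$ be $\mathcal O_m$ or $\mathcal C_{m,1}$. We start with the upper bound. Suppose $\rho(t)<b$. Choose $\lambda\in(1,2]$ and $\kappa\in(0,1]$ with $\kappa_\lambda(t)\leq\kappa<b-1$. By Lemma \ref{polynomial}, every $T\in\mathcal C$ satisfies $M_T(\kappa_\lambda(t))\leq(1+\kappa)^m/\kappa$. Apply Theorem \ref{certificate} with $\delta=1/m$, so that $\Lambda=e^{o(m)}$. We obtain
$$\Err(\delta_t,\mathcal C)\leq\frac2m+2\Big(\frac{\Lambda(1+\kappa)^m}{\kappa d}\Big)^{1-1/\lambda}\longrightarrow0.$$
For all other $t$ we use $\Err(\delta_t,\mathcal C)\leq2$. The function $t\mapsto\Err(\delta_t,\mathcal C)$ is continuous, since for fixed $n$ the functions $t\mapsto\psi_t(\bz)$ are uniformly Lipschitz. Moreover, $\Err(\mu,\mathcal C)\leq\int\Err(\delta_t,\mathcal C)\,\mathrm d\mu(t)$. The upper bound in \eqref{limit} follows by bounded convergence.

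For the lower bounds we may assume $b<2$. Take $\tau\in(0,1)$ with $\rho(\tau)>b$, and let $u:=1-1/\rho(\tau)$. Then $0<u<\kappa_1(\tau)\leq\tau$. In the construction above, choose
$$q=1,\qquad l=m-1,\qquad w=k_1=\lfloor ul/\tau\rfloor,\qquad k_0=\lceil ul\rceil.$$
These are admissible for large $m$. The function $f_A$ depends on $m$ binary features, so it is computed by a tree in $\mathcal O_m\cap\mathcal C_{m,1}$. By \eqref{entropy},
$$-\frac1m\log\zeta\longrightarrow H(u)-\frac u\tau H(\tau)=H(u)+u\log\kappa_1(\tau)=\log\rho(\tau).$$
Hence $d\zeta\to0$ exponentially fast. Since $k_0/w\to\tau$, the law of large numbers and Fatou's lemma give $\liminf p_*\geq\mu((\tau,1])$. Lemma \ref{construction} now shows that $\liminf\Err(\mu,\mathcal C)\geq2\mu((\tau,1])$. Letting $\tau$ decrease to $\rho^{-1}(b)$ proves part (1).

For part (2), keep these parameters and choose $P$ at random. Draw a list of $md$ independent points from $P_0$, and let $P$ be its empirical measure. Obtain $\bD$ by drawing $d$ positions in the list independently and uniformly. Next, redraw from $P_0$ all entries at positions that were not selected, and let $P'$ be the empirical measure of the new list. The pairs $(\bD,P)$ and $(\bD,P')$ have the same distribution.

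Apply Lemma \ref{construction} with $U$ the set of points in the first list. Then $P\psi=2p_*-1$. At most a fraction $1/m$ of the second list is inherited from the first, and $0\leq\psi+1\leq2$. Thus $\E[P'\psi]\leq2/m+2md\zeta-1$. For the given estimator, let $\ell(\bD,P)$ denote its largest error over all trees, explicands and features when the true distribution is $P$. The estimator returns one number for $f_A$, $\bx=\mathbf0$ and $i=1$, whether the true value is $P\psi$ or $P'\psi$. Hence $\ell(\bD,P)+\ell(\bD,P')\geq P\psi-P'\psi$, and
$$\E[\ell(\bD,P)]\geq p_*-1/m-md\zeta.$$
Some realization of $P$ has at least this expected error. Take the same limits as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{repeated}]
The number $\rho_r$ is the solution $\varrho$ in Lemma \ref{polynomial}(2) for $\kappa=\kappa_1(1/2)=1/4$. If $b>\rho_r$, choose $\lambda>1$ so that the solution for $\kappa_\lambda(1/2)$ is still less than $b$. Theorem \ref{certificate} with $\delta=1/m$ then shows that the error tends to zero.

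Suppose $b<\rho_r$, and let $u:=1-1/\rho_r\in(0,\frac12)$. Use the construction with $q=2^{r-1}$ and
$$l=\Big\lfloor\frac{m-m^{3/4}}{1+(r-1)u}\Big\rfloor,\qquad w=\lfloor2ul\rfloor,\qquad k_0=\lceil ul-m^{2/3}\rceil,\qquad k_1=\lfloor ul+m^{2/3}\rfloor.$$
The function $f_A$ of Lemma \ref{construction} is computed by the following tree. First test $y_1$, and test each entry of $\by'$ against the threshold $1/2$. If more than $k_1$ entries are non-zero, then $\by'\notin A$ and we stop. Otherwise, find each non-zero entry by binary search with $r-1$ further tests. No feature is tested more than $r$ times, and the depth is at most $1+l+(r-1)k_1$. For large $m$ the tree thus belongs to $\mathcal C_{m,r}$.

Here $K\sim\operatorname{Bin}(w,1/2)$, so $p_*\to1$ by Chebyshev's inequality. By \eqref{entropy} and the equation defining $\rho_r$,
\begin{align*}
-\frac1l\log\zeta\longrightarrow H(u)-2u\log2+u(r-1)\log2
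&=H(u)+u\log\big(\rho_r^{\,r-1}(\rho_r-1)\big)\\
&=(1+(r-1)u)\log\rho_r.
\end{align*}
Therefore $\zeta^{1/m}\to1/\rho_r$ and $d\zeta\to0$. By Lemma \ref{construction}, the error tends to $2$.
\end{proof}

\subsection{Proofs for Section \ref{subsec:rates}}\label{app:rates}
The lower bounds use the classical fourth moment method.

\begin{lemma}\label{moments}
Let $\xi$ be a bounded function with $(P\xi)^2\leq\frac{25}{27}P\xi^2$ and $P\xi^4\leq d\,(P\xi^2)^2$. Then $\E|(\hat P-P)\xi|\geq c_0\sqrt{P\xi^2/d}$ for an absolute constant $c_0>0$.
\end{lemma}
\begin{proof}
Let $G:=d(\hat P-P)\xi$, a sum of $d$ independent centered variables. Then $\E G^2\geq\frac2{27}d\,P\xi^2$ and
$$\E G^4\leq16d\,P\xi^4+3d^2(P\xi^2)^2\leq19d^2(P\xi^2)^2.$$
The claim follows from H\"older's inequality $\E G^2\leq(\E|G|)^{2/3}(\E G^4)^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
For the upper bound, symmetrize by (F2) and condition on $\bD$. The \textit{pattern} of $(T,\bx,i)$ consists of $i$, the features tested at the $m$ levels, and the binary codes of $\bx,\bz^1,\dots,\bz^d$. There are at most $J:=n(2n(d+1))^m$ patterns. A pattern determines the codes of all hybrids, so together with the scores it determines $\psi(\bz^1),\dots,\psi(\bz^d)$.

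For each pattern fix a representative $(T,\bx,i)$, and let $\Phi$ be the supremum of $|d^{-1}\sum_s\sigma_s\psi(\bz^s)|$ over all scores in $[0,1]$. Use \eqref{psi expansion} with $\bar c=1/2$, the inequality $\E|\sum_s\sigma_sa_s|\leq(\sum_sa_s^2)^{1/2}$, and Lemma \ref{Holder} with $\lambda=2$ and $\nu=\hat P$. This gives
$$\E_\sigma\Phi\leq\frac1{\sqrt d}\int M_T(\kappa_2(t))^{1/2}\,\mathrm d\mu(t),\qquad\kappa_2(t)=\frac t{2-t}.$$
By Lemma \ref{polynomial} and the monotonicity of $M_T$, we have $M_T(\kappa_2(t))\leq3(4/3)^m$ for $t\leq1/2$, and $M_T(\kappa_2(t))\leq3(2/(2-t))^m$ for $t\geq1/2$. Also $2/(2-t)\leq2^t$ on $[0,1]$, and $\int_0^12^{tm/2}\,\mathrm dt=O(2^{m/2}/m)$. So for both game values $\E_\sigma\Phi=O(\Gamma_m/\sqrt d)$. Flipping one sign changes $\Phi$ by at most $2/d$, and $\log J=O(m\log(nd))$. The second part of (F2) completes the upper bound.

For the Shapley lower bound, let the first $m$ features be uniform on $\{0,1\}^m$ and let the others vanish. The indicator of a point of the cube satisfies the hypotheses of Lemma \ref{moments}, because $d\geq2^m$. Let $T$ compute the indicator of $\{\by\mid\hat P(\by)>P(\by)\}$. Then
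$$\E\big[(\hat P-P)g_T\big]=\frac12\sum_{\by}\E|\hat P(\by)-P(\by)|\geq\frac{c_0}2\sqrt{2^m/d}.$$
By \eqref{efficiency}, $\max_i|\Delta_i^\mu(\bx;T)|\geq(\hat P-P)g_T/m$, and the bound follows.

For the Banzhaf lower bound, let $l=m-1$. Take $X_1=1$, let the entries of $\bX'$ be independent Bernoulli variables with mean $1/3$, and let the other features vanish. Use $\bx=\mathbf0$ and $i=1$. For $\by\in\{0,1\}^l$, let $\xi_\by(\bz):=\Prob(\bY'=\by)$. Choose $A=\{\by\mid\hat P\xi_\by>P\xi_\by\}$ in \eqref{fA}. Since $\sum_\by\xi_\by=1$, formula \eqref{psiA} gives
$$\Delta_1^{1/2}(\mathbf0)=\sum_\by|(\hat P-P)\xi_\by|.$$
If $\by$ has $k$ ones, then $P\xi_\by^p=(\frac13 2^{-p})^k(\frac23+\frac13 2^{-p})^{l-k}$. Hence
$$P\xi_\by^2=\Big(\frac1{12}\Big)^k\Big(\frac34\Big)^{l-k},\qquad
\frac{(P\xi_\by)^2}{P\xi_\by^2}=\Big(\frac13\Big)^k\Big(\frac{25}{27}\Big)^{l-k},\qquad
\frac{P\xi_\by^4}{(P\xi_\by^2)^2}=3^k\Big(\frac{11}9\Big)^{l-k}.$$
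For $k\leq l/2$, the last ratio is at most $(11/3)^{l/2}\leq d$, so Lemma \ref{moments} applies. Summing over these $\by$,
$$\E\big[\Delta_1^{1/2}(\mathbf0)\big]\geq\frac{c_0}{\sqrt d}\Big(\frac43\Big)^{l/2}\,\Prob\big(\operatorname{Bin}(l,\tfrac14)\leq\tfrac l2\big)\geq\frac{c_0}{2\sqrt d}\Big(\frac43\Big)^{l/2},$$
where the last step is Markov's inequality.
\end{proof}

\subsection{Proofs for Section \ref{subsec:average}}\label{app:average}
We first bound the information that one feature of a hybrid carries about the training point when the explicand is random. Per threshold, it is largest for a fair binary feature.

\begin{lemma}\label{information}
Let $\pi$ be a positive probability vector on $s+1$ points, and let $Z\sim\pi$. Let $Y$ equal $Z$ with probability $t$, and otherwise be an independent draw from $\pi$. Then $\iota:=\log\big(1-t+t\one_{Y=Z}/\pi(Z)\big)$ satisfies
$$\E\iota\leq s\log\bar\rho(t),\qquad\E\iota^2\leq3s.$$
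\end{lemma}
\begin{proof}
If $s=0$ then $\iota=0$, so assume $s\geq1$. The joint distribution $p_t$ of $(Z,Y)$ is affine in $t$, and $I(t):=\E\iota=\sum p_t\log(p_t/p_0)$. Thus $I(0)=I'(0)=0$, and for $0<t<1$,
$$I''(t)=\sum\frac{(\partial_tp_t)^2}{p_t}=\frac1{1-t}\sum_z\phi(\pi(z)),\qquad\phi(p):=\frac{p(1-p)}{t+(1-t)p}.$$
Since $\phi''(p)=-2t/(t+(1-t)p)^3<0$, the sum is largest when $\pi$ is uniform. Therefore
$$I''(t)\leq\frac s{(1-t)(1+st)}\leq\frac s{1-t^2}=s\,(\log\bar\rho)''(t).$$
The function $\log\bar\rho$ and its derivative vanish at $0$. Integrating twice proves the first claim, with $t=1$ following by continuity.

The event $Y\neq Z$ has probability at most $1-t$, and on it $\iota=\log(1-t)$. On its complement, $0\leq\iota\leq-\log\pi(Z)$. As $p\log^2p\leq1$ on $[0,1]$, we get $\E\iota^2\leq1+(s+1)\leq3s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{average}]
As in the proof of Theorem \ref{threshold}, the upper bound reduces to showing that $\overline{\Err}(\delta_t,\mathcal O_m)\to0$ when $\bar\rho(t)<b$. Fix such a $t$ and a number $b_0$ with $\bar\rho(t)<b_0<b$. Put $\Theta:=b_0^m$. All estimates below are uniform in the product measure $P$.

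\textit{Step 1 (rounding the thresholds).} For each feature $j$ and each $u\in\{0,\dots,m^2\}$, select one threshold $\theta$ with $u\leq m^2F_j(\theta)<u+1$, if there is one. Given $T\in\mathcal O_m$, replace each threshold with the selected one for the same $j$ and $u$, and keep the scores. Let $B$ be the set of points whose binary code changes. It is contained in $m$ slabs, each of probability at most $m^{-2}$, so $P(B)\leq1/m$. By (F4), outside an event of probability $2ne^{-2d/m^4}=o(1)$, we also have $\hat P(B)\leq3/m$ for every $T$. The rounding changes $\psi_t(\bz)$ by at most $2(\one_B(\bx)+\one_B(\bz))$. It therefore changes $\int|\Delta_i^t|\,\mathrm dP$ by at most $12/m$. We may thus restrict attention to at most $(n(m^2+1))^m$ sequences of splits, which do not depend on $\bD$.

\textit{Step 2 (a truncated operator).} Fix one such sequence, a feature $i$ and a sign. Let $G$ be the set of cells of its grid with positive probability, and let $\pi=\prod_j\pi_j$ be the measure induced by $P$ on $G$. Then $|G|\leq2^m$. If $\pi_j$ has $s_j+1$ atoms, then $\sum_js_j\leq m$. We identify points with their cells. Hybrids of elements of $G$ belong to $G$, because $P$ is a product measure.

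For $\bz\in G$, define an operator on $L^2(\pi)$ by
$$(\mathsf A_\bz g)(\bx):=\E[g(\bY^\pm)].$$
When $\bx$ is drawn from $\pi$, the hybrid $\bY^\pm$ has density
$$\omega_\bz(\by)=\prod_j\big(1-t_j+t_j\one_{y_j=z_j}/\pi_j(z_j)\big)$$
with respect to $\pi$. Here $t_j=t$ for $j\neq i$, while $t_i=0$ for the sign $+$ and $t_i=1$ for the sign $-$. Put
$$\mathsf B_\bz g:=\mathsf A_\bz\big(g\,\one_{\omega_\bz\leq\Theta}\big),\qquad e(\bz):=\int\omega_\bz\one_{\omega_\bz>\Theta}\,\mathrm d\pi.$$
By Jensen's inequality,
$$\|\mathsf B_\bz g\|_{L^2(\pi)}^2\leq\int g^2\,\omega_\bz\one_{\omega_\bz\leq\Theta}\,\mathrm d\pi\leq\Theta\,\|g\|_{L^2(\pi)}^2.$$
So $\|\mathsf B_\bz\|\leq\sqrt\Theta$. For $0\leq g\leq1$ we also have $\|(\mathsf A_\bz-\mathsf B_\bz)g\|_{L^1(\pi)}\leq e(\bz)$. Consequently,
\begin{equation}\label{operator}
\sup_{0\leq g\leq1}\Big\|\int\mathsf A_\bz g\ \mathrm d(\hat P-P)(\bz)\Big\|_{L^1(\pi)}
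\leq\Big\|\int\mathsf B_\bz\ \mathrm d(\hat P-P)(\bz)\Big\|+\hat Pe+Pe.
\end{equation}

\textit{Step 3 (concentration).} The number $Pe$ is the probability that $\log\omega_\bz(\bY^\pm)>m\log b_0$ when $\bx$ and $\bz$ are drawn independently from $\pi$. This logarithm is a sum of independent terms, one for each feature, of the form in Lemma \ref{information}. The term for feature $i$ has mean zero or the entropy of $\pi_i$, and so at most $\log(m+1)$. The sum therefore has mean at most $m\log\bar\rho(t)+\log(m+1)$ and variance at most $3m$. Chebyshev's inequality gives $Pe=O(1/m)$, with a constant depending only on $t$ and $b_0$.

By Hoeffding's inequality, $\hat Pe\leq Pe+1/m$ except with probability $e^{-2d/m^2}$. By (F3) with $L=2\sqrt\Theta$, the operator norm in \eqref{operator} is at most $1/m$ except with probability $2^{m+1}e^{-d/(10\Theta m^2)}$. Since $d/\Theta$ grows exponentially, both probabilities are doubly exponentially small in $m$. The number of choices of splits, feature and sign is at most $2n(n(m^2+1))^m=\exp(e^{o(m)})$. Hence, with probability $1-o(1)$, the left-hand side of \eqref{operator} is $O(1/m)$ for all these choices.

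The function $\bx\mapsto\Delta_i^t(\bx;T)$ is the difference of the functions $\int\mathsf A_\bz g_T\,\mathrm d(\hat P-P)(\bz)$ for the two signs, and it is always bounded by $2$. This proves the upper bound.

\textit{Step 4 (the lower bound).} We may assume $b<2$. Take $\tau\in(0,1)$ with $\bar\rho(\tau)>b$. Let the first $m$ features be independent uniform signs, let the others vanish, and put $l=m-1$. Define
$$A:=\{\by'\in\{\pm1\}^l\mid\langle\by',\bz'\rangle\geq\tau l\text{ for some }\bz\in\bD\},\qquad
g(\by):=\tfrac12+y_1\big(\one_A(\by')-\tfrac12\big).$$
The function $g$ is computed by some $T\in\mathcal O_m$. For $i=1$ we have $g(\bY^+)-g(\bY^-)=(x_1-z_1)(\one_A(\bY')-\frac12)$. Multiply this by $x_1$ and average over $\bx\sim P$. The sign $x_1$ is independent of $\bY'$, and $x_1(x_1-z_1)$ has mean $1$. It follows that
$$\int|\Delta_1^\mu(\bx;T)|\,\mathrm dP(\bx)\geq\int x_1\,\Delta_1^\mu(\bx;T)\,\mathrm dP(\bx)=\hat Q(A)-Q(A).$$
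Here $\hat Q$ and $Q$ are the distributions of $\bY'$ when $\bx\sim P$, $t\sim\mu$, and $\bz$ is drawn from $\hat P$ and from $P$, respectively.

The distribution $Q$ is uniform, so the Chernoff bound gives $Q(A)\leq d\,\bar\rho(\tau)^{-l}\to0$. For given $\bz\in\bD$ and $t$, the inner product $\langle\bY',\bz'\rangle$ is a sum of $l$ independent signs of mean $t$. By the law of large numbers, $\hat Q(A)\geq\mu((\tau,1])-o(1)$ uniformly in $\bD$. Letting $\tau$ decrease to $\bar\rho^{-1}(b)$ completes the proof.
\end{proof}

\end{document}
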